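\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Exact null-controllability of parabolic-type equations through an arbitrary scalar linear actuator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two linear evolution equations are connected in series: the scalar output of one (the actuator) is the input of the other (the plant). Only the plant is to be steered to zero. Suppose that its semigroup is injective and its eigenvalues lie in a sector, as is true for every analytic semigroup. For any well-posed actuator with scalar input, we prove that the minimal time needed to bring the plant to zero and keep it there is the largest of three numbers: the minimal time of the plant alone, the pure delay of the actuator, and the time the actuator needs to cancel its own free output. Nothing is assumed about the relative degree, spectrum or zeros of the actuator. We also obtain a criterion for reaching zero at one prescribed instant, and show that the sector condition is sharp. The main tool is a theorem on convolution equations: every actuator with a nonzero transfer function can emit a nonzero pulse of arbitrarily short duration.
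\end{abstract}

\section{Introduction and problem statement}

A control usually reaches a distributed system through a device with dynamics of its own. We study how such a device affects exact null-controllability.

Let $A_1,A_2$ generate $C_0$-semigroups $S_1(t),S_2(t)$ on complex Hilbert spaces $X_1,X_2$. Consider the system
\begin{align}
\dot x_1(t)&=A_1x_1(t)+b_1v(t), & x_1(0)&=x_1^0, \label{plant}\\
v(t)&=(x_2(t),c), \label{output}\\
\dot x_2(t)&=A_2x_2(t)+b_2u(t), & x_2(0)&=x_2^0, \label{act}
\end{align}
with scalar $u$ and $v$. We call \eqref{plant} the \emph{plant} and \eqref{output}--\eqref{act} the \emph{actuator}. The problem is to steer $x_1$ to zero by means of $u$.

Shklyar \cite[Theorem 3]{S13} solved this problem for plants with a Riesz basis of eigenvectors under two hypotheses. The first is the strong minimality of a family of exponentials, which makes the plant null-controllable by $H^1$ inputs. The second is $c\in D(A_2^*)$ and $(b_2,c)\ne0$, which allows $u$ to be recovered from $v$ through a Volterra equation of the second kind. In the singular case, where the impulse response $k(t)=(S_2(t)b_2,c)$ vanishes to finite order at $0$, he obtained controls that are distributions. Unbounded input operators are considered in \cite{S22}.

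Other work on cascades uses the structure of both equations. Partial null-controllability is studied in \cite{ACD} for parabolic systems, and in \cite{S24} when the coupled generator has a Riesz basis. Control of both components of wave--heat and heat--heat cascades is treated in \cite{LPT1,LPT2}. The paper \cite{DLM} develops an abstract theory of cascades and combines null control of the actuator with approximate control of the plant. The outputs of a one-dimensional heat actuator are studied in \cite{DL}.

Here the actuator is arbitrary. Its impulse response may be flat or nonsmooth at $0$, and its transfer function may have zeros in every right half-plane. We call the plant \emph{sectorial} if $S_1(t)$ is injective and the eigenvalues of $A_1$ lie in a sector (Definition \ref{Dsec}). Let $T_1$ be the minimal null-control time of the plant, $\tau$ the pure delay of the actuator, and $T_2$ the minimal time after which the actuator can hold its output at zero from any initial state. We prove the following.

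\begin{itemize}
\item For a sectorial plant, the minimal time needed to bring $x_1$ to zero and keep it there is
\[
T^*=\max\{T_1,\tau,T_2\}.
\]
If the actuator starts at rest, it is $\max\{T_1,\tau\}$, and $C^\infty$ controls suffice. This is the main result (Theorem \ref{Tmain}).
\item An actuator can achieve $x_1(T)=0$ for all initial states and all sectorial plants with $T_1<T$ if and only if $\tau<T$ and each of its free outputs can be cancelled on some interval $(T-\delta,T)$ (Theorem \ref{Tterm}).
\item For the regular and singular actuators of \cite[Theorems 3 and 4]{S13}, $T^*=T_1$ if the plant is sectorial, with locally square integrable controls. For all other plants we bound $T^*$ from both sides (Theorem \ref{Tdeg}).
\item In the main result, the sector cannot be replaced by any region $\Re\lambda\le-\rho(|\Im\lambda|)$ with $\rho(y)=o(y)$ (Theorem \ref{Tsharp}).
\end{itemize}

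We do not try to invert the actuator. We show that it can emit one very short pulse (Theorem \ref{Tpulse}), and control the plant by superposing translates of that pulse. We have not found Theorem \ref{Tpulse} in the literature. Its proof uses the Beurling--Malliavin multiplier theorem \cite{BM1}, Redheffer's density condition \cite{Red} and Wolff's theorem on ideals \cite{Gar}.

\section{Basic assumptions and definitions}

Functions of time are extended by zero to $t<0$. A hat denotes the Laplace transform, and $H^2,H^\infty$ are the Hardy spaces of the half-plane $\Re s>0$. In what follows, Sobolev spaces are written $W^{r,2}$.

The vector $b_1\ne0$ belongs to $X_1$ or, more generally, is an admissible control element \cite{TW}. Thus
\[
x_1(t)=S_1(t)x_1^0+\Phi_tv,\qquad \Phi_tv=\int_0^tS_1(t-a)b_1v(a)\,da,
\]
and $\Phi_t:L^2(0,t)\to X_1$ is bounded. If $b_2,c\in X_2$, then
\begin{equation}\label{io}
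v=f_{x_2^0}+\F u,
\end{equation}
where $f_x(t)=(S_2(t)x,c)$ is the free output and $\F u=k*u$. The transfer function is $K=\hat k$.

Outside Section \ref{Sdeg}, we use only the following properties of \eqref{io}: $f_x\in L^2_{\rm loc}[0,\infty)$, $f_0=0$, and $\F$ is the causal operator on $L^2_{\rm loc}[0,\infty)$ defined by a transfer function $K$ that is bounded and holomorphic in some right half-plane. They hold for every well-posed linear system with scalar input and output \cite{Sta}, and we admit all such actuators.

\begin{definition}\label{Dsec}
The plant is \emph{sectorial} if every $S_1(t)$ is injective and there are $C,\omega>0$ such that $|\Im\lambda|\le C(\omega-\Re\lambda)$ for all eigenvalues $\lambda$ of $A_1$.
\end{definition}

Every analytic semigroup gives a sectorial plant. No basis property, simplicity or separation of the eigenvalues is required.

\begin{definition}
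The plant is \emph{null-controllable on $[0,T]$} if $\Ran S_1(T)\subseteq\Ran\Phi_T$. The infimum of such $T>0$ is $T_1$. Throughout, $\inf\emptyset=\infty$.
\end{definition}

\begin{definition}
The \emph{delay} $\tau\in[0,\infty]$ is the largest number such that $\F u=0$ on $(0,\tau)$ for all $u$. The time $T_2$ is the infimum of those $T>0$ for which, given any $x_2^0$, some $u\in L^2_{\rm loc}[0,\infty)$ makes $v=0$ a.e.\ on $(T,\infty)$.
\end{definition}

Both numbers depend only on the actuator. If $b_2,c\in X_2$, then $\tau=\inf\operatorname{supp}k$. The time $T_2$ is at most the minimal null-control time of \eqref{act}.

\begin{definition}
System \eqref{plant}--\eqref{act} is \emph{null-controllable on $[0,T]$} if for all $x_1^0,x_2^0$ some $u\in L^2(0,T)$ gives $x_1(T)=0$. It is \emph{controllable to rest in time $T$} if for all $x_1^0,x_2^0$ some $u\in L^2_{\rm loc}[0,\infty)$ gives $x_1(t)=0$ for all $t\ge T$. The infimum of the times with the second property is $T^*$.
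\end{definition}

Multiplying $x_1,x_2,u,v$ by $e^{-\omega t}$ changes none of these notions. Taking $\omega$ large, we assume in the proofs that $S_1$ is exponentially stable, that $K\in H^\infty$, and that the eigenvalues of a sectorial plant satisfy $|\arg(-\lambda)|\le\theta<\pi/2$. If $K\equiv0$, then $\tau=\infty$. Otherwise $K=e^{-\tau s}K_0$, where $K_0\in H^\infty$ has no factor $e^{-as}$, $a>0$, in its canonical factorization.

With $g\in L^1$ supported in $[0,\beta]$ we associate
\begin{equation}\label{gamma}
\gamma(s)=\int_0^\beta g(\beta-t)e^{-st}\,dt,\qquad
\Gamma=\int_0^\beta g(\beta-t)S_1(t)\,dt .
\end{equation}
By Fubini's theorem, for $h\in L^2$ supported in $[0,t]$,
\begin{equation}\label{fub}
\Phi_{t+\beta}(g*h)=\Gamma\Phi_th .
\end{equation}

Besides the basic theory of Hardy spaces, we use four known results.

\begin{enumerate}
\item[(A)] (Beurling and Malliavin \cite{BM1}.) Let $a>0$. If $E$ is entire of exponential type and $\int_\R\log^+|E(x)|(1+x^2)^{-1}dx<\infty$, then $\Psi E$ is bounded on $\R$ for some entire $\Psi\not\equiv0$ of exponential type at most $a$. If $\Omega\ge0$ is Lipschitz on $\R$ and $\int_\R\Omega(x)(1+x^2)^{-1}dx<\infty$, then $|\Psi|\le e^{-\Omega}$ on $\R$ for some such $\Psi$.
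\item[(B)] (Krein; see \cite[Chapter 6]{RR}.) Let $E\not\equiv0$ be entire, and let $\log^+|E|$ have harmonic majorants in the upper and lower half-planes. Then $E$ satisfies the hypotheses on $E$ in (A), and its type is $\max_\pm\limsup_{y\to\infty}y^{-1}\log|E(\pm iy)|$.
\item[(C)] (Wolff; see \cite[Chapter VIII]{Gar}.) If $F,F_1,F_2\in H^\infty$ and $|F|\le C(|F_1|+|F_2|)$, then $F^3\in F_1H^\infty+F_2H^\infty$.
\item[(D)] (Fattorini and Russell \cite{FR}.) Let $M$ be a set of positive integers with $\sum_{n\in M}1/n<\infty$, and let $T>0$. Then $\{e^{-nt}\}_{n\in M}$ has a biorthogonal family $\{q_n\}$ in $L^2(0,T)$ with $\|q_n\|\le C_\varepsilon e^{\varepsilon n}$ for every $\varepsilon>0$.
\end{enumerate}

\section{Controllability of interconnected equations}

\subsection{Short output pulses of the actuator}

The first two lemmas are stated in the variable $z=x+iy$. We write
\[
P[\Omega](z)=\frac1\pi\int_\R\frac{|y|\,\Omega(t)}{|z-t|^2}\,dt .
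\]
Let $\mathcal E_\varepsilon$ be the set of entire functions $G\not\equiv0$ with $|G(z)|\le1$ for $y\ge0$ and $|G(z)|\le e^{\varepsilon|y|}$ for $y\le0$. If $\Psi\not\equiv0$ has exponential type at most $a$ and $|\Psi|\le1$ on $\R$, then $e^{iaz}\Psi\in\mathcal E_{2a}$.

The next lemma is essentially due to Redheffer \cite{Red}. We include a proof of the form that we need.

\begin{lemma}\label{Lred}
Let $(z_n)$ be a finite or infinite sequence in the upper half-plane, and let $L>0$. Suppose that $\sum|1/z_n-1/t_n|<\infty$ for some distinct nonzero $t_n\in L\mathbb Z$. Then some $G\in\mathcal E_{14/L}$ vanishes on $(z_n)$, with multiplicities.
\end{lemma}

\begin{proof}
Put $\delta_n=1/z_n-1/t_n$ and
\[
p_n(z)=1-\Big(\frac{\delta_nz}{1-z/t_n}\Big)^2,\qquad
E(z)=\sin^2\frac{\pi z}{L}\,\prod_np_n(z).
\]
On each compact set, $p_n-1=O(|\delta_n|^2)$ for large $n$. The double poles $t_n$ are cancelled by the sine. Hence $E$ is entire and not identically zero. It vanishes on $(z_n)$ because $p_n(z_n)=0$.

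The substitution $\xi=1/x-1/t_n$ gives
\[
\int_\R\log^+|p_n(x)|\frac{dx}{x^2}\le\int_\R\log\Big(1+\frac{|\delta_n|^2}{\xi^2}\Big)d\xi=2\pi|\delta_n| .
\]
So $V=\sum\log^+|p_n|$ is integrable against $dx/(1+x^2)$. Since $p_n$ is rational and has no nonreal pole, $\log|p_n|\le P[\log^+|p_n|]$ off $\R$. Therefore
\[
\log|E(z)|\le2\pi|y|/L+P[V](z).
\]
As $P[V](iy)=o(|y|)$, (B) shows that $E$ has type at most $2\pi/L$ and that (A) applies. Take $a=1/(2L)$ in (A), and note that $2(2\pi+\frac12)<14$.
\end{proof}

The main estimate follows. Its proof combines a dyadic stopping-time argument with the short families of intervals used in the Beurling--Malliavin theory \cite{BM2}. Zeros of low density are reproduced exactly by Lemma \ref{Lred}, and everything else is absorbed by a Lipschitz weight.

\begin{lemma}\label{Lmaj}
Let $F\not\equiv0$ be holomorphic in the upper half-plane, with $|F|\le1$ and with no factor $e^{iaz}$, $a>0$, in its canonical factorization. For every $\varepsilon>0$ there is $G\in\mathcal E_\varepsilon$ such that, for every $T>0$,
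\begin{equation}\label{maj}
|G(z)|\le C_T\big(|F(z)|+e^{-Ty}\big),\qquad y>0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $z_n$ be the zeros of $F$, repeated by multiplicity. The canonical factorization gives
\begin{equation}\label{fact}
-\log|F(z)|=\sum_n\log\Big|\frac{z-\bar z_n}{z-z_n}\Big|+\int_\R\frac{y\,d\nu(t)}{|z-t|^2},\qquad \nu\ge0.
\end{equation}
Let $\mu$ be the sum of $\nu$ and of point masses $\Im z_n$ placed at the points $z_n$. Then $\int(1+|\zeta|^2)^{-1}d\mu(\zeta)<\infty$.

\emph{Step 1: a partition of the line.} The letters $I,J$ denote dyadic intervals $[m2^j,(m+1)2^j)$ with $j\ge0$. Put
\[
d_I=\sup_{x\in I}|x|,\qquad R_I=I\times[0,2|I|),\qquad Q_I=I\times[|I|,2|I|).
\]
Let $n_I$ be the number of zeros in $Q_I$. We have $1+|\zeta|^2\le6d_I^2$ on $R_I$, and the squares $Q_I$ are disjoint. Hence
\begin{equation}\label{sums}
\sum_J\frac{n_J|J|}{d_J^2}<\infty,\qquad
\frac{\mu(R_I)}{d_I^2}\le6\int_{R_I}\frac{d\mu}{1+|\zeta|^2}.
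\end{equation}

Call $J$ \emph{central} if $0$ is one of its endpoints, so that $d_J=|J|$. All sufficiently long intervals containing a given interval are central. If $J$ is not central and $I\subseteq J$, then $d_I\ge d_J/2$. Define
\[
D(I)=\sum_{J\supseteq I}\frac{n_J}{|J|}.
\]
By \eqref{sums}, the sum of $n_J/|J|$ over central $J$ converges. So $D(J)\to0$ as $|J|\to\infty$ through central intervals. For the same intervals, $\mu(R_J)/|J|^2\to0$ by dominated convergence.

Fix a power of two $L\ge\max\{1,28/\varepsilon\}$. Call $I$ \emph{heavy} if
\[
|I|=1,\quad\text{or}\quad \mu(R_I)>|I|^2,\quad\text{or}\quad D(I)>\frac1{2L}.
\]
Long central intervals are not heavy, so the maximal heavy intervals form a partition $\mathcal S$ of $\R$. We claim that
\begin{equation}\label{short}
\mu(R_I)\le4|I|^2\quad(I\in\mathcal S),\qquad \sum_{I\in\mathcal S}\frac{|I|^2}{d_I^2}<\infty .
\end{equation}
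The first bound holds because the parent of $I$ is not heavy. The series converges over the unit intervals. It converges over the $I\in\mathcal S$ with $\mu(R_I)>|I|^2$ by \eqref{sums}, since their boxes $R_I$ are disjoint.

Now consider the $I\in\mathcal S$ with $D(I)>1/(2L)$. A central $J\supseteq I$ has $|J|\ge d_I$. So, with finitely many exceptions $I$, the central intervals contribute at most $1/(4L)$ to $D(I)$. Summing over the remaining $I$ gives
\[
\frac1{4L}\sum_I\frac{|I|^2}{d_I^2}
\le\sum_{J\text{ not central}}\frac{n_J}{|J|}\sum_{I\in\mathcal S,\ I\subseteq J}\frac{|I|^2}{d_I^2}
\le4\sum_J\frac{n_J|J|}{d_J^2}<\infty .
\]
This proves \eqref{short}.

\emph{Step 2: the zeros above the boxes.} Call $J$ \emph{high} if it strictly contains a member of $\mathcal S$. The zeros outside $\bigcup_{I\in\mathcal S}R_I$ are exactly those in the squares $Q_J$ with $J$ high. Let $B$ be their Blaschke product.

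If $x\in I\in\mathcal S$, the high intervals containing $x$ are the strict ancestors of $I$. Since the parent of $I$ is not heavy,
\[
\sum_{J'\text{ high}}\frac{n_{J'}}{|J'|}\mathbf 1_{J'}(x)\le\frac1{2L}.
\]
Integrating over a high interval $J$, we get
\begin{equation}\label{pack}
\sum_{J'\text{ high},\ J'\subseteq J}n_{J'}\le\frac{|J|}{2L}.
\end{equation}
In particular, $n_J\ne0$ implies $|J|\ge2L$. The half of $J$ farther from $0$ then contains exactly $|J|/(2L)$ points of $L\mathbb Z$.

By induction on $|J|$, assign to each zero $z_n\in Q_J$, $J$ high, an unused point $t_n\in L\mathbb Z$ of this half. This is possible by \eqref{pack}, because the points of $J$ used earlier were assigned to zeros belonging to high intervals $J'\subsetneq J$. We have $|z_n-t_n|\le3|J|$ and $|z_n|,|t_n|\ge d_J/2$. Thus
\[
|1/z_n-1/t_n|\le12|J|/d_J^2,
\]
and these numbers are summable by \eqref{sums}. Lemma \ref{Lred} gives $G_1\in\mathcal E_{\varepsilon/2}$ vanishing at the zeros of $B$. Hence $|G_1|\le|B|$ for $y>0$.

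\emph{Step 3: a Lipschitz weight.} By \eqref{short}, there are numbers $N_I\ge128\pi$, $I\in\mathcal S$, such that $N_I\to\infty$ as $d_I\to\infty$ and $\sum_{I\in\mathcal S}N_I^2|I|^2/d_I^2<\infty$. Put
\[
\Omega(x)=\sup_{I\in\mathcal S}\big(N_I|I|-\dist(x,I)\big)_+ .
\]
The function indexed by $I$ has integral at most $2N_I^2|I|^2$. For all but finitely many $I$, it is supported in $|x|\ge d_I/2$. Hence $\Omega$ is finite, $1$-Lipschitz and integrable against $dx/(1+x^2)$.

By (A), some $G_2\in\mathcal E_{\varepsilon/2}$ satisfies $|G_2|\le e^{-\Omega}$ on $\R$. Put $G=G_1G_2\in\mathcal E_\varepsilon$. For $y>0$,
\begin{equation}\label{PO}
|G|\le|B|e^{-P[\Omega]},\qquad
P[\Omega](z)\ge\frac y\pi\sum_{I\in\mathcal S}N_I|I|\int_I\frac{dt}{|z-t|^2}.
\end{equation}

\emph{Step 4: proof of \eqref{maj}.} Let $x_I$ be the midpoint of $I$. Suppose first that $|z-x_I|>6|I|$ for every $I\in\mathcal S$. Then
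\[
\tfrac12|z-x_I|\le|z-\zeta|\le2|z-x_I|\qquad(\zeta\in R_I).
\]
We also have
\begin{equation}\label{green}
\log\Big|\frac{z-\bar\zeta}{z-\zeta}\Big|=\frac12\log\Big(1+\frac{4y\Im\zeta}{|z-\zeta|^2}\Big)\le\frac{2y\Im\zeta}{|z-\zeta|^2}.
\end{equation}
Combining these bounds with \eqref{fact}, \eqref{short} and \eqref{PO}, we find
\[
\log\Big|\frac BF(z)\Big|\le2y\sum_{I\in\mathcal S}\int_{R_I}\frac{d\mu(\zeta)}{|z-\zeta|^2}
\le32y\sum_{I\in\mathcal S}\frac{|I|^2}{|z-x_I|^2}\le P[\Omega](z).
\]
So $|G(z)|\le|F(z)|$.

Suppose instead that $|z-x_I|\le6|I|$ for some $I\in\mathcal S$. Then \eqref{PO} gives $P[\Omega](z)\ge N_Iy/(49\pi)$. Hence $|G(z)|\le e^{-Ty}$, unless $I$ is one of the finitely many intervals with $N_I<49\pi T$. In that case $y$ is bounded in terms of $T$, and $|G(z)|\le1\le C_Te^{-Ty}$.
\end{proof}

\begin{theorem}\label{Tpulse}
Let $K\in H^\infty$, $K\not\equiv0$, and let $\varepsilon>0$. There are $\beta\in(\tau,\tau+\varepsilon]$ and $w\in C^\infty(\R)$, vanishing for $t\le0$, such that
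\begin{itemize}
\item $g=\F w$ is smooth, not identically zero, and supported in $[\tau,\beta]$;
\item the function $\gamma$ associated with $g$ in \eqref{gamma} is outer.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Lemma \ref{Lmaj} to $F(z)=K_0(-iz)/\|K_0\|_\infty$, with $\varepsilon/4$ in place of $\varepsilon$. By (C), for each $T>0$ there are $W_T,V_T\in H^\infty$ such that
\begin{equation}\label{bez}
G(is)^3=K_0(s)W_T(s)+e^{-Ts}V_T(s).
\end{equation}
Take a nonzero $\chi\in C_c^\infty(0,\varepsilon/4)$. By the Paley--Wiener theorem, $G(is)^3\hat\chi(s)=\hat g_0(s)$ for a nonzero smooth $g_0$ supported in $[0,\varepsilon]$. Put $g_1(t)=g_0(t-\tau)$, and define the smooth function $w_T$ by $\hat w_T=W_T\hat\chi$. By \eqref{bez}, $\F w_T=g_1$ on $(0,T)$.

If $T'>T$, then $K_0(W_T-W_{T'})\in e^{-Ts}H^\infty$. Since $K_0$ has no exponential factor, uniqueness of the canonical factorization gives $W_T-W_{T'}\in e^{-Ts}H^\infty$. So $w_T=w_{T'}$ on $(0,T)$. These functions therefore define one smooth function $\tilde w$, and by causality $\F\tilde w=g_1$ on $(0,\infty)$.

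It remains to make $\gamma$ outer. Let $\beta=\max\operatorname{supp}g_1$. The transform $\gamma_1(s)=e^{-\beta s}\hat g_1(-s)$ of $g_1(\beta-\cdot)$ is entire, belongs to $H^2\cap H^\infty$, and has no exponential factor. Thus $\gamma_1=B_1\gamma$, with $B_1$ a Blaschke product and $\gamma$ outer.

Apply the causal operator with transfer function $\overline{B_1(\bar s)}$ to $\tilde w$ and $g_1$, and call the results $w$ and $g$. Both are smooth. The operator commutes with $\F$, so $g=\F w$, and $g$ vanishes for $t<\tau$. On the imaginary axis,
\[
e^{-\beta s}\hat g(-s)=\overline{B_1(s)}\,\gamma_1(s)=\gamma(s).
\]
Since $\gamma\in H^2$, the function $g(\beta-\cdot)$ vanishes on the negative half-line and has transform $\gamma$.
\end{proof}

\subsection{Controllability of the plant by superpositions of pulses}

Since $S_1$ is exponentially stable, the formula
\[
\Lambda\hat h=\int_0^\infty S_1(t)b_1h(t)\,dt
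\]
defines a bounded operator $\Lambda:H^2\to X_1$. Put $\mathcal R=\Lambda H^2$. Restricting to functions $h$ supported in $[0,t]$ gives exactly $\Ran\Phi_t$, so $\Ran\Phi_t\subseteq\mathcal R$. For $U\in H^2$ we have $S_1(t)\Lambda U=\Lambda(e^{-ts}U)$. Integration in $t$ yields
\begin{equation}\label{inter}
\Gamma\Lambda U=\Lambda(\gamma U),\qquad (1-A_1)^{-1}\Lambda U=\Lambda\Big(\frac U{s+1}\Big).
\end{equation}

\begin{lemma}\label{Lplant}
Let the plant be sectorial with $T_1<\infty$, and let the function $\gamma$ in \eqref{gamma} be outer. Then
\[
S_1(\delta)\mathcal R\subseteq\Gamma\,\Ran\Phi_\varepsilon\qquad\text{for all }\delta,\varepsilon>0 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the kernel of $\Lambda$.} Start from $x_1^0=0$, apply $v=1$ on $(0,1)$, and then steer the plant back to zero. Reversing time, we obtain a nonzero compactly supported $h$ with $\hat h\in\ker\Lambda$.

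The kernel is closed and invariant under multiplication by $e^{-ts}$, $t\ge0$. By the Beurling--Lax theorem, $\ker\Lambda=\Theta H^2$ for an inner function $\Theta$. This function divides the inner factor of the entire function $\hat h$. Hence $\Theta=e^{-as}B$, where $a\ge0$ and $B$ is a Blaschke product whose zeros $\zeta_n$ have no finite limit point. Since $S_1(a)\Lambda(BH^2)=\{0\}$ and $S_1(a)$ is injective, $BH^2\subseteq\Theta H^2$. Therefore $a=0$.

The vector $\varphi=\Lambda\big(\Theta/(s-\zeta_n)\big)$ is nonzero. By \eqref{inter},
\[
\varphi-(1+\zeta_n)(1-A_1)^{-1}\varphi=\Lambda\big(\Theta/(s+1)\big)=0.
\]
So $A_1\varphi=-\zeta_n\varphi$, and $|\arg\zeta_n|\le\theta$. The Blaschke condition now gives $\sum1/|\zeta_n|<\infty$.

\emph{Step 2: inputs of short duration.} Apply Lemma \ref{Lred} with $z_n=i\zeta_n$, $t_n=2^nL$ and $L=28/\varepsilon$. Multiply the resulting function $G(is)$ by $\hat\chi(s)$, where $0\ne\chi\in C_c^\infty(0,\varepsilon/2)$. We obtain a nonzero smooth $h_1$, supported in $[0,\varepsilon]$, such that
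\[
\hat h_1=\Theta\Theta_1O,
\]
with $\Theta_1$ inner and $O\in H^\infty$ outer. Since $\hat h_1$ is entire, all three factors are continuous on $\Re s\ge0$. We claim that
\begin{equation}\label{OH}
\Lambda(OH^2)\subseteq\Ran\Phi_\varepsilon .
\end{equation}

Let $U\in H^2$, and let $U_0$ be its projection onto $H^2\ominus\Theta H^2$. Then $\Lambda(OU)=\Lambda(OU_0)$. On the imaginary axis, $OU_0=\hat h_1\cdot\overline{\Theta\Theta_1}\,U_0$. The factor $\overline{\Theta\Theta_1}\,U_0$ is orthogonal to $H^2$, so its inverse transform is supported in $(-\infty,0]$. The inverse transform of $OU_0$ is therefore supported in $(-\infty,\varepsilon]$. As $OU_0\in H^2$, it is supported in $[0,\varepsilon]$. This proves \eqref{OH}.

\emph{Step 3: a B\'ezout identity.} We show that
\begin{equation}\label{corona}
|e^{-\delta s/3}|\le C\big(|\gamma(s)O(s)|+|\Theta(s)|\big),\qquad \Re s>0.
\end{equation}
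The sum on the right is continuous and positive on $\Re s\ge0$, because $\gamma O$ has no zeros in the open half-plane and $|\Theta|=1$ on its boundary. So it suffices to consider large $|s|$.

Fix $\theta'\in(\theta,\pi/2)$. Since $\gamma O$ is outer, $\log|\gamma O|$ is a Poisson integral. Hence it is $o(\Re s)$ as $s\to\infty$ in the sector $|\arg s|\le\theta'$. Outside this sector, $|s-\zeta_n|^2\ge(1-\cos(\theta'-\theta))(|s|^2+|\zeta_n|^2)$. There \eqref{green}, rotated to the right half-plane, gives
\[
-\log|\Theta(s)|\le C\Re s\sum_n\frac{\Re\zeta_n}{|s|^2+|\zeta_n|^2}.
\]
The last sum tends to zero as $|s|\to\infty$. This proves \eqref{corona}.

By (C), $e^{-\delta s}=\gamma OV_1+\Theta V_2$ with $V_1,V_2\in H^\infty$. For $U\in H^2$ we get
\[
S_1(\delta)\Lambda U=\Lambda(\gamma OV_1U)=\Gamma\Lambda(OV_1U),
\]
and \eqref{OH} completes the proof.
\end{proof}

Step 2 plays the part of the restriction theorem for spans of exponentials in the moment method; compare \cite{ABGT}.

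\begin{lemma}\label{Lreach}
Let the plant be sectorial and let $T>\max\{T_1,\tau\}$. Let $x_1^0\in X_1$, and let $v_0\in L^2(0,T)$ vanish on some interval $(T-\delta,T)$. Then there is a smooth $u$ such that
\[
S_1(T)x_1^0+\Phi_T(v_0+\F u)=0,\qquad \F u=0\ \text{ on }(T,\infty).
\]
\end{lemma}

\begin{proof}
Decrease $\delta$ so that $T-\delta>T_1$. Then $S_1(T-\delta)x_1^0\in\mathcal R$, and so
\[
\xi:=S_1(T)x_1^0+\Phi_Tv_0=S_1(\delta)\big[S_1(T-\delta)x_1^0+\Phi_{T-\delta}v_0\big]\in S_1(\delta)\mathcal R .
\]
Take $w,g,\beta$ from Theorem \ref{Tpulse} with $\beta<T$. By Lemma \ref{Lplant}, $\xi=-\Gamma\Phi_{T-\beta}h$ for some $h\in L^2$ supported in $[0,T-\beta]$. The control $u=w*h$ is smooth, and $\F u=g*h$ vanishes after time $T$. By \eqref{fub}, $\Phi_T\F u=-\xi$.
\end{proof}

\subsection{Controllability criteria for the interconnected equations}

\begin{theorem}\label{Tmain}
Let the plant be sectorial, and let the actuator be any well-posed system with scalar input and output. Then
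\[
T^*=\max\{T_1,\tau,T_2\}.
\]
If only the initial state $x_2^0=0$ is admitted, then
\begin{itemize}
\item for $T>\max\{T_1,\tau\}$, the system is controllable to rest in time $T$ by $C^\infty$ controls;
\item for $T<\max\{T_1,\tau\}$, it is not null-controllable on $[0,T]$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $T>\max\{T_1,\tau,T_2\}$. Given $x_2^0$, choose $u_0$ so that $v_0=f_{x_2^0}+\F u_0$ vanishes on $(T-\delta,\infty)$ for some $\delta>0$. Take $u$ from Lemma \ref{Lreach}. The control $u_0+u$ gives $x_1(T)=0$ and $v=0$ on $(T,\infty)$. Hence $x_1(t)=0$ for $t\ge T$. If $x_2^0=0$, we take $u_0=0$ and need only $T>\max\{T_1,\tau\}$.

Conversely, suppose that $x_1(T)=0$ can be achieved for $x_2^0=0$ and every $x_1^0$. Then the plant is null-controllable on $[0,T]$, so $T\ge T_1$. Also $T>\tau$. Otherwise $v=0$ on $(0,T)$ for every control, which forces $S_1(T)=0$ and contradicts injectivity.

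Finally, if $x_1=0$ on $[T,\infty)$, the integrated form of \eqref{plant} gives $b_1\int_T^tv=0$ for all $t>T$. So $v=0$ a.e.\ on $(T,\infty)$. This proves $T^*\ge T_2$.
\end{proof}

The condition $x_1(T)=0$ alone does not force the output to vanish anywhere. It must nevertheless be possible to cancel the output near $T$ if the actuator is to serve all sectorial plants.

For a nonempty set $M$ of positive integers with $\sum_{n\in M}1/n<\infty$, consider the plant
\begin{equation}\label{PM}
X_1=\ell^2(M),\qquad A_1=\operatorname{diag}(-n),\qquad b_1=(1/n)_{n\in M}.
\end{equation}
It is self-adjoint and sectorial. It has $T_1=0$: by (D), the input
\begin{equation}\label{mom}
v(T-t)=-\sum_{n\in M}ne^{-nT}(x_1^0)_n\,\overline{q_n(t)}
\end{equation}
is well defined and gives $x_1(T)=0$.

\begin{theorem}\label{Tterm}
For a given actuator and $T>0$, the following are equivalent.
\begin{enumerate}
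\item[\rm(a)] $\tau<T$, and for every $x_2^0$ there are $\delta\in(0,T)$ and $u\in L^2(0,T)$ such that $v=0$ a.e.\ on $(T-\delta,T)$.
\item[\rm(b)] System \eqref{plant}--\eqref{act} is null-controllable on $[0,T]$ for every sectorial plant with $T_1<T$.
\item[\rm(c)] System \eqref{plant}--\eqref{act} is null-controllable on $[0,T]$ for every plant \eqref{PM}.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{Lreach} shows that (a) implies (b), and (b) implies (c). Assume (c). Then $\tau<T$, as in the previous proof.

We first prove an approximation property. Fix $\varepsilon>0$, and let $M(N,\varepsilon)$ be the set of integers in $[N,e^{\varepsilon/2}N]$. As $N\to\infty$, the sum of $1/n$ over this set tends to $\varepsilon/2$. Hence, pointwise on the imaginary axis,
\[
B_N(s)=\prod_{n\in M(N,\varepsilon)}\frac{n-s}{n+s}\longrightarrow e^{-\varepsilon s}.
\]
The transforms of $e^{-nt}$, $n\in M(N,\varepsilon)$, span $H^2\ominus B_NH^2$. Let $P_+$ be the orthogonal projection onto $H^2$, and let $h\in L^2$ be supported in $[0,\varepsilon]$. By dominated convergence, the distance from $\hat h$ to that span satisfies
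\begin{equation}\label{approx}
\|P_+(\overline{B_N}\,\hat h)\|\longrightarrow\|P_+(e^{\varepsilon s}\hat h)\|=0 .
\end{equation}

Now suppose that some free output $f=f_{x_2^0}$ cannot be cancelled on any interval $(T-\delta,T)$. Regard $\F$ as an operator on $L^2(0,T)$. By the Hahn--Banach theorem, cancellation on $(T-\delta,T)$ is possible if $|(f,\psi)|\le C\|\F^*\psi\|$ for all $\psi$ supported in that interval. So for each integer $m\ge1$ with $2^{-m}<T$, there is $\psi_m$, supported in $[T-2^{-m},T]$, with $|(f,\psi_m)|>m\|\F^*\psi_m\|$.

This strict inequality survives small perturbations in $L^2(0,T)$. By \eqref{approx}, there are a finite set $M_m$ of positive integers with $\sum_{n\in M_m}1/n\le2^{-m}$ and a linear combination $\phi_m$ of the functions $e^{-n(T-t)}$, $n\in M_m$, such that
\begin{equation}\label{bad}
|(f,\phi_m)|>m\|\F^*\phi_m\| .
\end{equation}

Apply (c) with $M=\bigcup_mM_m$, $x_1^0=0$ and the above $x_2^0$. We obtain $u$ such that $f+\F u$ is orthogonal to $e^{-n(T-t)}$ for all $n\in M$. Hence $|(f,\phi_m)|\le\|u\|\,\|\F^*\phi_m\|$. This contradicts \eqref{bad} when $m>\|u\|$.
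\end{proof}

\subsection{The regular and singular cases}\label{Sdeg}

Suppose that $b_2\in X_2$ and, for some $r\ge1$,
\begin{equation}\label{deg}
c\in D(A_2^{*r}),\quad (b_2,A_2^{*j}c)=0\ \ (0\le j<r-1),\quad (b_2,A_2^{*(r-1)}c)\ne0.
\end{equation}
The regular and singular cases of \cite{S13} are $r=1$ and $r\ge2$. For these actuators we can also treat plants that are not sectorial. Put
\[
\sigma_r=\inf\{t>0:\ \Ran S_1(t)\subseteq D(A_1^r)\}.
\]

\begin{theorem}\label{Tdeg}
Assume \eqref{deg}. Then $\tau=T_2=0$, so $T^*=T_1$ for every sectorial plant. For an arbitrary plant,
\[
\max\{T_1,\sigma_r\}\le T^*\le T_1+\sigma_r .
\]
In particular, $T^*$ is finite if and only if $T_1$ and $\sigma_r$ are finite.
\end{theorem}

\begin{proof}
We begin with the Volterra reduction of \cite{S13}. The functions $k$ and $f_x$ belong to $C^r[0,\infty)$, and
\[
(k*u)^{(r)}=k^{(r-1)}(0)u+k^{(r)}*u,\qquad k^{(r-1)}(0)\ne0.
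\]
This is an equation of the second kind for $u$. So $\F$ maps $L^2_{\rm loc}[0,\infty)$ onto the space of functions in $W^{r,2}_{\rm loc}(\R)$ that vanish for $t<0$. In particular, $\tau=0$. Let $\chi$ be smooth, equal to $1$ near $0$, and zero for $t\ge\varepsilon$. Then $(\chi-1)f_x\in\Ran\F$, so the output can be made equal to $\chi f_x$. Thus $T_2=0$.

For the lower bound, let $x_2^0=0$, and let a control bring $x_1^0$ to rest in time $T$. Then $v\in W^{r,2}(\R)$ is supported in $[0,T]$. Integration by parts gives $A_1\Phi_Tv^{(j)}=\Phi_Tv^{(j+1)}$ for $j<r$. Hence $S_1(T)x_1^0=-\Phi_Tv\in D(A_1^r)$. This shows $T^*\ge\sigma_r$, and $T^*\ge T_1$ is clear.

For the upper bound, take $t>T_1$ and $\beta>\sigma_r$. Let $g$ be the convolution of $r$ copies of $\mathbf 1_{(0,\beta/r)}$. In \eqref{gamma},
\[
\Gamma=A_1^{-r}\big(S_1(\beta/r)-1\big)^r .
\]
The operator in parentheses is invertible by exponential stability, so $\Ran\Gamma=D(A_1^r)$. Write $S_1(\beta)x_1^0=\Gamma\xi$, and choose $h\in L^2$ supported in $[0,t]$ with $\Phi_th=-S_1(t)\xi$. Then $g*h$ belongs to $\Ran\F$ and vanishes after time $t+\beta$. By \eqref{fub},
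\[
\Phi_{t+\beta}(g*h)=-S_1(t+\beta)x_1^0 .
\]
This settles the case $x_2^0=0$. In general, first choose a control that makes $v$ vanish after an arbitrarily small time $\varepsilon$. Then add the control just constructed for the state $x_1(\varepsilon)$, delayed by $\varepsilon$.
\end{proof}

\subsection{Sharpness of the sector condition}

\begin{theorem}\label{Tsharp}
Let $\rho:(0,\infty)\to(0,\infty)$ satisfy $\rho(y)/y\to0$ as $y\to\infty$. There is a system \eqref{plant}--\eqref{act} with $b_1\in X_1$ and $b_2,c\in X_2$ such that
\begin{itemize}
\item $A_1$ has an orthonormal basis of eigenvectors, and its eigenvalues are simple and satisfy $\Re\lambda\le-\rho(|\Im\lambda|)$;
\item $T_1\le1$ and $\tau=0$;
\item the system is not null-controllable on any interval $[0,T]$, even for $x_2^0=0$.
\end{itemize}
\end{theorem}

\begin{proof}
For $m\ge1$, put $\kappa_m=2^{-m-3}$ and $\ell_m=e^{m/\kappa_m}$. Let $a_0=0$. Since $\rho(y)=o(y)$, we can successively choose $y_m>0$ and integers $a_m$ divisible by $2^{m+3}$ such that
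\[
a_m>\rho(y_m)+2a_{m-1},\qquad m\ell_ma_m\le2^{-m}y_m .
\]
Put $N_m=\kappa_ma_m$ and
\[
Z=\{a_m+j-iy_m:\ m\ge1,\ j=0,\dots,N_m\}.
\]
The real parts of these points are distinct integers, and $\sum_{\zeta\in Z}1/\Re\zeta\le2\sum\kappa_m=1/4$. Take $X_1=\ell^2(Z)$, $A_1=\operatorname{diag}(-\zeta)$ and $b_1=(1/\Re\zeta)_{\zeta\in Z}$.

\emph{The plant has $T_1\le1$.} Let $\phi$ be a finite linear combination of the functions $e^{-\zeta t}$, and let $B=\prod(s-\bar\zeta)/(s+\zeta)$ over the exponents involved. On the imaginary axis, $|B'|\le2\sum1/\Re\zeta\le1/2$. The function $\hat\phi/B$ is the transform of a function $\psi$ supported in $(-\infty,0]$. Plancherel's formula, with $s=iy$, gives
\[
\int_0^\infty t|\phi|^2dt=\frac1{2\pi}\int_\R i\bar B\,(\partial_yB)\,|\hat\phi|^2dy+\int_{-\infty}^0t|\psi|^2dt\le\frac12\int_0^\infty|\phi|^2dt .
\]
Hence $\|\phi\|^2_{L^2(0,\infty)}\le2\|\phi\|^2_{L^2(0,1)}$.

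In $L^2(0,\infty)$, the distance from $e^{-\zeta t}$ to the span of the other exponentials is
\[
(2\Re\zeta)^{-1/2}\prod_{\zeta'\ne\zeta}\frac{|\zeta-\zeta'|}{|\zeta+\overline{\zeta'}|}.
\]
Replacing the exponents by their real parts does not increase any factor. By (D), this distance is at least $C^{-1}e^{-\Re\zeta/2}$. So the exponentials have a biorthogonal family in $L^2(0,1)$ with norms $O(e^{\Re\zeta/2})$. The analogue of \eqref{mom} steers the plant to zero at time $1$.

\emph{The actuator.} Let $\Delta_m=\{y:|y-y_m|\le\ell_ma_m\}$. Then $\Delta_m\subseteq[y_m/2,\infty)$ and $\int_{\Delta_m}ma_m(1+y^2)^{-1}dy\le8\cdot2^{-m}$. So there is an outer function $K$ with
\[
|K(iy)|=\frac1{1+y^2}\exp\Big(-\sum_mma_m\mathbf 1_{\Delta_m}(y)\Big).
\]
Since $K,sK\in H^2$, we have $K=\hat k$ with $k\in W^{1,2}(0,\infty)$. Let $S_2$ be the left shift on $X_2=W^{1,2}(0,\infty)$, let $b_2=k$, and let $c$ represent evaluation at $0$. The impulse response is $k$, and $\tau=0$ because $K$ is outer.

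\emph{Failure of controllability.} Put $\phi_m(t)=e^{(iy_m-a_m)t}(1-e^{-t})^{N_m}$. Its transform is
\[
\hat\phi_m(s)=N_m!\,\prod_{j=0}^{N_m}(s+a_m+j-iy_m)^{-1}.
\]
With $d=|a_m+i(y-y_m)|$, we get $|\hat\phi_m(iy)|\le(a_m/d)^{N_m}/d$. This is at most $1/d$ everywhere, and at most $\ell_m^{-N_m}/d=e^{-ma_m}/d$ off $\Delta_m$. Thus $|K\hat\phi_m|\le e^{-ma_m}/d$ on the whole axis, and $\|k*\phi_m\|_{L^2}\le e^{-ma_m}$.

Let $x_2^0=0$. Let $x_1^0$ have the coordinate $1/a_m$ at $\zeta=a_m-iy_m$ for each $m$, and zero coordinates elsewhere. Suppose that $u\in L^2(0,T)$ gives $x_1(T)=0$. Multiply each coordinate of this equation by $\Re\zeta$, and combine the results with the coefficients of $\phi_m$. We obtain
\[
e^{-a_mT}=|(\phi_m*k*u)(T)|\le e^{-ma_m}\|u\|,
\]
which is false for large $m$.
\end{proof}

\section{Examples. A heat equation driven by wave and heat equations}

In the first three examples the plant is
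\[
y_t=y_{xx}+b_1(x)v(t),\quad 0<x<\pi,\qquad y(0,t)=y(\pi,t)=0,
\]
with $b_1\in L^2(0,\pi)$. Assume that all $b_{1n}=\int_0^\pi b_1(x)\sin nx\,dx$ are nonzero. The plant is sectorial, and it is known (see \cite{ABGT}) that
\[
T_1=\limsup_{n\to\infty}\frac1{n^2}\log\frac1{|b_{1n}|}.
\]
For instance, $T_1=0$ when $b_1(x)=x$. The profiles $b_2$ and $c$ below are real.

\subsection{A wave actuator in the singular case}

Let
\begin{equation}\label{wave}
z_{tt}=z_{xx}+b_2(x)u(t),\qquad z(0,t)=z(\pi,t)=0,
\end{equation}
in the energy space, with $b_2\in L^2(0,\pi)$. Take $v=\int_0^\pi cz\,dx$, where $c\in W_0^{1,2}(0,\pi)$ and $\int_0^\pi cb_2\,dx\ne0$. In the energy inner product, this output is represented by $(c_1,0)$, where $-c_1''=c$ and $c_1(0)=c_1(\pi)=0$. So \eqref{deg} holds with $r=2$. Theorem \ref{Tdeg} gives $T^*=T_1$, and no distributional controls are needed.

\subsection{A heat actuator with an arbitrary observation}

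Let $z_t=z_{xx}+xu(t)$ on $(0,\pi)$, with Dirichlet conditions. Take $v=\int_0^\pi cz\,dx$ for any nonzero $c\in L^2(0,\pi)$. This actuator is null-controllable in every positive time, so $T_2=0$. Its impulse response is a nonzero Dirichlet series, analytic for $t>0$, so $\tau=0$. Theorem \ref{Tmain} gives $T^*=T_1$.

If $c\in C_c^\infty(0,\pi)$ and $\int_0^\pi xc\,dx=0$, then $k^{(j)}(0)=\int_0^\pi xc^{(2j)}dx=0$ for all $j$. So this example includes actuators for which \eqref{deg} fails for every $r$.

\subsection{A wave actuator with delay}

Let $z_{tt}=z_{xx}$, $z(0,t)=0$, $z_x(\pi,t)=u(t)$, and $v(t)=z_t(\xi,t)$ with $0<\xi<\pi$. Then
\[
K(s)=\frac{\sinh\xi s}{\cosh\pi s}=e^{-(\pi-\xi)s}K_0(s),
\]
where $K_0$ and $1/K_0$ are bounded for $\Re s\ge1$. So the output can be prescribed freely after time $\pi-\xi$, and $T_2\le\tau=\pi-\xi$. Theorem \ref{Tmain} gives $T^*=\max\{T_1,\pi-\xi\}$.

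\subsection{A free output that cannot be cancelled}

In \eqref{wave}, take $b_2(x)=\sin x$ and
\[
v=\int_0^\pi cz_t\,dx,\qquad c(x)=\sum_{j\ge0}2^{-j/4}\sin2^jx .
\]
Then $k(t)=\frac\pi2\cos t$, so $\F u$ is always absolutely continuous. The initial state $z=0$, $z_t=c$ has the free output $\frac\pi2\sum_j2^{-j/2}\cos2^jt$, which is nowhere differentiable \cite{Har}. Hence $T_2=\infty$, and condition (a) of Theorem \ref{Tterm} fails for every $T$. For each $T$, the system is therefore not null-controllable on $[0,T]$ for some plant \eqref{PM}.

This actuator has its control vector in $D(A_2)$, and $k(0)\ne0$. Moreover, (D) applied to $\{1\}\cup(M+1)$ shows that $\{1\}\cup\{n^{-2}e^{nt}\}_{n\in M}$ has a biorthogonal family in $L^2(0,T)$ with square summable norms, and so is strongly minimal. Consequently, the dual criterion \cite[Theorem 5]{S13} needs an additional hypothesis when $x_2^0\ne0$.

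\section{Conclusion}

For a sectorial plant and a scalar well-posed actuator, the minimal time of control to rest depends on the actuator only through its delay and the time it needs to cancel its free output. These two times and the minimal time of the plant combine by a maximum. The order of vanishing of the impulse response, which separates the regular and singular cases of \cite{S13}, plays no further role. For spectra in wider regions this is false, although Theorem \ref{Tdeg} still applies to actuators satisfying \eqref{deg}.

The formula for $T^*$ does not decide controllability at $T=T^*$ itself. We do not steer the state of the actuator to zero, and we give no bound on the growth of the control as $t\to\infty$.

\end{document}
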